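# An Exact Uniqueness Threshold for Bayesian Regression Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ridge regression against an adversary who manipulates features and whose costs the learner knows only through a prior. The equilibrium of this game is known to be unique under a monotonicity inequality that involves the features, the prior, and all pairs of strategies. We derive an explicit number $\Theta$ from the labels, the adversary's targets, the learner's costs, and the means of the prior. If $\Theta\le 1$, the equilibrium is unique for every feature matrix and every prior with these means. The threshold is exact: if $\Theta>1$ and some label is nonzero, then a game with the same weighted distribution of labels, targets, and mean costs has several equilibria. For target zero and a common mean cost $\mu$, the condition says that $\mu$ times the weighted sum of squared labels is at most $\frac43(1+\sqrt[3]{4})\approx 3.4499$.

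## 1. Introduction

People who are scored by a regression model often have a stake in the score. Senders of spam rewrite their messages, and applicants for credit adjust what they report. The learner's best model depends on these manipulations, and the best manipulation depends on the model. An equilibrium of this interaction tells the learner what to do only if it is the sole equilibrium, because otherwise the two sides may prepare for different ones.

For classification with *complete information*, Brückner et al. (2012) obtain uniqueness from monotonicity of the players' joint gradient, an approach that goes back to Rosen (1965). Großhans et al. (2013) introduce regression games with *incomplete information*, in which the adversary's costs are drawn from a prior. Their main result (Theorem 2) states that the equilibrium is unique if the prior has finite means and the joint gradient is strictly monotone. Building on Ui (2016), Guo et al. (2021) extend this criterion to smooth convex costs. For squared losses, their condition is again strict monotonicity. The equilibria are also performatively stable points in the sense of Perdomo et al. (2020), who prove uniqueness when retraining is a contraction.

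These criteria are sufficient conditions, and they do not determine how much regularization uniqueness requires. They constrain the game at all pairs of strategies. Monotonicity is also sensitive to the spread of the prior: with a nonzero target, a large variance destroys it however small the mean costs are (Section 6).

We determine the exact amount of regularization that guarantees uniqueness regardless of the features and of the shape of the prior. The result holds for arbitrary labels, targets, and instance-specific costs, and it assumes only finite means. It is necessary and sufficient among conditions that depend on the weighted distribution of labels, targets, and mean costs. A simple consequence is that the equilibrium is unique whenever

$$\mu_{\max}\,\big(\|\mathbf y\|_\ell+\|\mathbf z\|_\ell\big)^2\le \tfrac43\big(1+\sqrt[3]4\big).$$

Here $\mu_{\max}$ is the largest mean cost, and the norms of labels $\mathbf y$ and targets $\mathbf z$ are weighted by the learner's costs. The constant is optimal. Under complete information the optimal constant is $4$, so uncertainty alone can create additional equilibria.

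We count equilibria by their topological index, as Dierker (1972) and Kolstad & Mathiesen (1987) do for economic models. This requires control of a Jacobian only at the equilibria. Our contribution is a bound on this Jacobian that holds for all priors, together with a matching construction.

Sections 2 and 3 recall the game and express its equilibria as zeros of a vector field. Section 4 proves uniqueness up to the threshold, and Section 5 constructs multiple equilibria beyond it. Section 6 evaluates the threshold and compares it to monotonicity. Section 7 concludes.

## 2. Players, Costs, and Priors

We use the model of Großhans et al. (2013). The matrix $\mathbf X\in\mathbb R^{n\times m}$ has rows $\mathbf x_i^{\mathsf T}$. The labels are $\mathbf y\in\mathbb R^n$, and the data generator would like the predictions to be $\mathbf z\in\mathbb R^n$. The learner chooses $\mathbf w\in\mathbb R^m$ and the data generator chooses a matrix $\bar{\mathbf X}$. Their costs are

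$$\hat\theta_l=\sum_{i=1}^n \ell_i(\bar{\mathbf x}_i^{\mathsf T}\mathbf w-y_i)^2+\|\mathbf w\|^2,\qquad 
\hat\theta_d=\sum_{i=1}^n c_i(\bar{\mathbf x}_i^{\mathsf T}\mathbf w-z_i)^2+\|\mathbf X-\bar{\mathbf X}\|_F^2 .$$

The factors $\ell_i>0$ and $c_i>0$ are called $c_{l,i}$ and $c_{d,i}$ in that paper. Small factors correspond to strong regularization. The data generator knows $\mathbf c$, whereas the learner knows only its distribution $q$. Expectations refer to $q$, and we assume that $\mu_i=\mathbb E[c_i]<\infty$. We write

$$\mu_{\max}=\max_i\mu_i,\qquad d_i=y_i-z_i,\qquad \langle\mathbf u,\mathbf v\rangle_\ell=\sum_i\ell_iu_iv_i,\qquad \|\mathbf u\|_\ell^2=\langle\mathbf u,\mathbf u\rangle_\ell .$$

The *profile* of a game is the measure $\sum_i\ell_i\,\delta_{(y_i,z_i,\mu_i)}$. To *split* an instance means to replace it by two instances that have its label, target, and mean cost, and whose positive weights add up to $\ell_i$. The two may differ in their features and cost distributions. Splitting preserves the profile.

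## 3. The Game and Its Equilibrium Equation

A strategy of the data generator is a map $\phi$ from cost vectors to matrices.

**Definition 1 (Bayesian Equilibrium).** *A pair $(\mathbf w,\phi)$ is a Bayesian equilibrium if $\phi(\mathbf c)$ minimizes $\hat\theta_d$ given $\mathbf w$ for every $\mathbf c$, and $\mathbf w$ minimizes $\mathbb E[\hat\theta_l]$ given $\phi$.*

For a given $\mathbf w$, let

$$s=\|\mathbf w\|^2,\qquad a_i=\frac1{1+c_is},\qquad g_i=a_i(\mathbf x_i^{\mathsf T}\mathbf w-z_i),\qquad P_i=z_i+g_i .$$

**Lemma 1 (Optimal Manipulation; Großhans et al., 2013, Lemma 1).** *The unique optimal response to $\mathbf w$ has rows $\bar{\mathbf x}_i=\mathbf x_i-c_ig_i\mathbf w$.*

The prediction after manipulation is therefore $\bar{\mathbf x}_i^{\mathsf T}\mathbf w=P_i$. As in the surrogate function of Großhans et al., we eliminate the data generator. Inserting Lemma 1 into half the learner's gradient gives

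$$F(\mathbf w)=\mathbf w+\sum_i\ell_i\,\mathbb E\big[(P_i-y_i)\bar{\mathbf x}_i\big]=\lambda\mathbf w+\sum_i\ell_i\,\mathbb E[P_i-y_i]\,\mathbf x_i, \tag{1}$$

where $\lambda=1-\sum_i\ell_i\mathbb E[c_ig_i(g_i-d_i)]$. Multiplying by $\mathbf w$ yields

$$\mathbf w^{\mathsf T}F(\mathbf w)=s-\sum_i\ell_i\,\mathbb E[P_i(y_i-P_i)]\ \ge\ s-\tfrac14\|\mathbf y\|_\ell^2 . \tag{2}$$

**Lemma 2 (Counting Equilibria).** *Bayesian equilibria correspond one-to-one to zeros of $F$, and at least one exists. The map $F$ is continuously differentiable with Jacobian*

$$\mathbf J=\lambda\mathbf I+\sum_i\ell_i\,\mathbb E\Big[a_i\big(\mathbf x_i-c_i(2g_i-d_i)\mathbf w\big)\big(\mathbf x_i-2c_ig_i\mathbf w\big)^{\mathsf T}\Big]. \tag{3}$$

*If $\det\mathbf J>0$ at every zero, there is exactly one zero. If $\det\mathbf J<0$ at some zero, there are at least two.*

Lemmas 2 to 7 are proved in the appendix.

## 4. Uniqueness of Equilibrium Points up to the Threshold

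For $t\in[0,1]$, let $A(t)=t^2(4t-3)$ and $B(t)=t(1-2t)$. Note that $A(t)\le1$, with equality only at $t=1$. For $p\in\mathbb R$, let

$$\begin{aligned}\psi_i(t,p)&=A(t)(p-z_i)^2+B(t)(p-z_i)d_i\\ &=t(2t-1)(p-y_i)(p-z_i)+t(1-t)(1-4t)(p-z_i)^2 .\end{aligned} \tag{4}$$

**Definition 2 (Manipulation Level).** *The manipulation level of a game is*

$$\Theta=\inf_{\nu\ge\mu_{\max}}\sum_i\ell_iH_i(\nu),\qquad H_i(\nu)=\sup_{t\in[0,1],\ p\in\mathbb R}\big\{\mu_i\psi_i(t,p)+\nu\,p(y_i-p)\big\}.$$

The level depends only on the profile. For $\nu>\mu_i$, maximizing over $p$ gives

$$H_i(\nu)=\nu z_id_i+\max_{t\in[0,1]}\frac{\big(\nu(d_i-z_i)+\mu_iB(t)d_i\big)^2}{4\big(\nu-\mu_iA(t)\big)}. \tag{5}$$

As a supremum of affine functions of $\nu$, each $H_i$ is convex and lower semicontinuous. Computing $\Theta$ is thus a convex problem in one variable. Since $H_i(\nu)\ge\nu y_i^2/4$ (take $t=0$), the infimum is attained when $\mathbf y\ne\mathbf 0$.

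We first bound the Jacobian in terms of the mean costs and mean predictions.

**Lemma 3 (Reduction to the Means).** *Let $\mathbf w\neq\mathbf 0$, $p_i=\mathbb E[P_i]$, and*

$$K_i=\max_{t\in[0,1]}\big\{\mu_i\psi_i(t,p_i)+\tfrac14s\mu_i^2t^2d_i^2\big\}.$$

*Then $\mathbf h^{\mathsf T}\mathbf J\mathbf h\ge\big(1-\sum_i\ell_iK_i\big)\|\mathbf h\|^2$ for all $\mathbf h\in\mathbb R^m$.*

The next two lemmas absorb the term in $K_i$ that is proportional to $s$, with no loss in the threshold.

**Lemma 4 (Interpolation).** *For reals $y,z$ with $d=y-z$, let $G(\gamma)=\sup_p\{\gamma(p-y)(p-z)+p(y-p)\}$. If $\gamma_-<\gamma<\gamma_+\le1$ and $G(\gamma_+)<\infty$, then*

$$G(\gamma)+\frac{(\gamma_+-\gamma)(\gamma-\gamma_-)}{4(1-\gamma_-)}\,d^2\le\max\{G(\gamma_-),G(\gamma_+)\}.$$

*The inequality is strict if $y\ne0$.*

**Lemma 5 (Bound for One Instance).** *Let $\nu\ge\mu_i$ and $H_i(\nu)<\infty$. Then $\nu y_i^2/4\le H_i(\nu)$, and for all $0<s<1/\nu$, $t\in[0,1]$, and $p\in\mathbb R$,*

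$$(1-\nu s)\big(\mu_i\psi_i(t,p)+\tfrac14s\mu_i^2t^2d_i^2\big)+\nu\,p(y_i-p)\le H_i(\nu).$$

*Both inequalities are strict if $y_i\neq0$.*

We can now state the main result.

**Theorem 1 (Uniqueness).** *If $\Theta\le1$, then the game has exactly one Bayesian equilibrium. This holds for every dimension $m$, every matrix $\mathbf X$, and every prior with means $\mu_1,\dots,\mu_n$.*

*Proof.* If $\mathbf y=\mathbf 0$, then by (2) the origin is the only possible zero of $F$. Let $\mathbf y\ne\mathbf 0$, and let $\nu$ attain the infimum in Definition 2.

Consider a zero $\mathbf w\ne\mathbf 0$. By (2) and Jensen's inequality,

$$s=\sum_i\ell_i\mathbb E[P_i(y_i-P_i)]\le\sum_i\ell_i\,p_i(y_i-p_i)\le\tfrac14\|\mathbf y\|_\ell^2 . \tag{6}$$

The first part of Lemma 5 gives $\nu s<\Theta\le1$. We apply the second part at $p_i$ and at the value of $t$ that attains $K_i$. Summing with weights $\ell_i$ and using (6), we obtain

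$$(1-\nu s)\sum_i\ell_iK_i+\nu s<\Theta\le1 .$$

Hence $\sum_i\ell_iK_i<1$, and Lemma 3 shows that $\mathbf h^{\mathsf T}\mathbf J\mathbf h>0$ for $\mathbf h\ne\mathbf 0$. All real eigenvalues of $\mathbf J$ are then positive, so $\det\mathbf J>0$.

At the origin, (3) reads

$$\mathbf J=\Big(1-\sum_i\ell_i\mu_iy_iz_i\Big)\mathbf I+\sum_i\ell_i\mathbf x_i\mathbf x_i^{\mathsf T}.$$

Since $\mu_iy_iz_i=\mu_i\psi_i(1,0)\le H_i(\nu)$, we have $\mathbf h^{\mathsf T}\mathbf J\mathbf h\ge(1-\Theta)\|\mathbf h\|^2$ there. For $\Theta<1$, the claim now follows from Lemma 2.

Finally, let $\Theta=1$ and suppose that $F$ has two distinct zeros. Multiplying all $\ell_i$ by $\rho\in(0,1)$ gives a game with level $\rho$ and vector field $F_\rho(\mathbf w)=\rho F(\mathbf w)+(1-\rho)\mathbf w$. A zero at the origin remains a zero of $F_\rho$. Any other zero has a nonsingular Jacobian, so it continues to a nearby zero of $F_\rho$ by the implicit function theorem. For $\rho$ close to $1$, the map $F_\rho$ thus has two zeros, which contradicts the previous case. □

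The proof also supports the idea behind the graduated optimization of Großhans et al. (2013), which raises the learner's costs from zero. For $\Theta\le1$, the zeros of $F_\rho$, $0\le\rho\le1$, form a single continuously differentiable path. Indeed, either $F(\mathbf 0)=\mathbf 0$ and the path is constant, or the Jacobian is nonsingular along all of it.

## 5. Multiple Equilibrium Points beyond the Threshold

We now show that no profile with $\Theta>1$ and $\mathbf y\neq\mathbf 0$ guarantees uniqueness. Call $(\mathbf t,\mathbf p)\in[0,1]^n\times\mathbb R^n$ a *witness* if

$$\sum_i\ell_i\,p_i(y_i-p_i)=0\qquad\text{and}\qquad\sum_i\ell_i\mu_i\psi_i(t_i,p_i)>1. \tag{7}$$

The level $\Theta$ is the Lagrangian bound for maximizing the second sum subject to the constraint on the first. One split closes the duality gap, in the spirit of the Shapley–Folkman argument of Aubin & Ekeland (1976).

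**Lemma 6 (Existence of a Witness).** *If $\mathbf y\ne\mathbf 0$ and $\Theta>1$, then a witness exists after a suitable split of one instance.*

**Lemma 7 (Equilibrium of Negative Index).** *Let $n\ge2$ and $\mathbf y\neq\mathbf 0$, and suppose that a witness exists. Then there are $\mathbf X\in\mathbb R^{n\times2}$ and independent two-valued costs with means $\mu_i$ such that $\det\mathbf J<0$ at some zero of $F$.*

**Theorem 2 (Exactness of the Threshold).** *Fix a profile of $n$ instances with $\mathbf y\ne\mathbf 0$. Every game with this profile has a unique Bayesian equilibrium if and only if $\Theta\le1$. If $\Theta>1$, multiple equilibria already occur with $n+1$ instances, two features, and independent two-valued costs.*

*Proof.* Sufficiency is Theorem 1. If $\Theta>1$, Lemma 6 gives $n+1$ instances with the same profile and a witness. Lemma 7 supplies features and a prior for which $\det\mathbf J<0$ at a zero of $F$. By Lemma 2, this game has at least two equilibria. □

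Theorem 2 concerns the class of all games with a given profile. A particular game with $\Theta>1$ may still have a unique equilibrium.

## 6. Evaluation of the Threshold

To isolate the effect of uncertainty, we first treat priors for which $\mu_i$ is an upper bound on $c_i$ instead of its mean. Define $H_i^\circ$ and $\Theta^\circ$ as in Definition 2, with $\psi_i$ replaced by $\psi_i^\circ(t,p)=t(p-y_i)(p-z_i)$. For $\nu>\mu_i$,

$$H_i^\circ(\nu)=\frac{\nu y_i^2}4+\frac{\mu_i}4\max\Big\{0,\ \frac{\nu z_i^2}{\nu-\mu_i}-d_i^2\Big\}.$$

**Theorem 3 (Bounded Costs).** *If $c_i\le\mu_i$ almost surely for all $i$ and $\Theta^\circ\le1$, then the equilibrium is unique for every $\mathbf X$. If $\Theta^\circ>1$ and $\mathbf y\ne\mathbf 0$, then after one split there is a game with two features and deterministic costs $c_i\le\mu_i$ that has multiple equilibria.*

*Proof.* The proofs of Lemmas 6 and 7 also cover $\psi^\circ$ with deterministic costs, which gives the second claim. For the first, we may assume $\mathbf y\ne\mathbf 0$ and let $\nu$ attain $\Theta^\circ$.

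Let $\mathbf w\ne\mathbf 0$ be a zero of $F$. Put $\tau=\mathbf w^{\mathsf T}\mathbf h$ and $\eta_i=\mathbf x_i^{\mathsf T}\mathbf h-2c_ig_i\tau$. Since $a_i(\eta_i+c_id_i\tau)\eta_i\ge-\frac14sc_i^2d_i^2\|\mathbf h\|^2$, Equation 3 gives

$$\mathbf h^{\mathsf T}\mathbf J\mathbf h\ge\Big(1-\sum_i\ell_i\mathbb E[K_i^\circ]\Big)\|\mathbf h\|^2,\qquad K_i^\circ=c_i(P_i-y_i)(P_i-z_i)+\tfrac14sc_i^2d_i^2 .$$

For $0<\sigma<1$, Lemma 4 with $\gamma_-=0$, $\gamma_+=c_i/\nu$, and $\gamma=(1-\sigma)\gamma_+$ yields

$$(1-\sigma)\Big(c_i(P_i-y_i)(P_i-z_i)+\frac{\sigma c_i^2d_i^2}{4\nu}\Big)+\nu P_i(y_i-P_i)\le H_i^\circ(\nu), \tag{8}$$

strictly if $y_i\ne0$. By (6), $\nu s\le\nu\|\mathbf y\|_\ell^2/4\le\Theta^\circ\le1$.

If $\nu s<1$, we set $\sigma=\nu s$ in (8), take expectations, and sum to get $\sum_i\ell_i\mathbb E[K_i^\circ]<1$. If $\nu s=1$, the preceding chain consists of equalities, so $P_i=y_i/2$ almost surely and $H_i^\circ(\nu)=\nu y_i^2/4$. The large bracket in (8) is then nonpositive, and $\sigma\to1$ gives $K_i^\circ\le0$. In both cases $\det\mathbf J>0$.

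Since $\mathbb E[c_i]y_iz_i\le H_i^\circ(\nu)$, the origin and the case $\Theta^\circ=1$ are handled as in Theorem 1. □

Both levels have sharp bounds in terms of norms. Let $\kappa=3/(1+\sqrt[3]4)\approx1.1595$.

**Corollary 1 (Optimal Constants).** *Let $D=\mu_{\max}(\|\mathbf y\|_\ell+\|\mathbf z\|_\ell)^2$. Then $\Theta\le\kappa D/4$ and $\Theta^\circ\le D/4$, with equality if $\mathbf z=\mathbf 0$ and all $\mu_i$ are equal. Hence the equilibrium is unique if $D\le\frac43(1+\sqrt[3]4)$ for costs with means $\mu_i$, and if $D\le4$ for costs bounded by $\mu_i$. Neither constant can be increased.*

*Proof.* Both levels are nondecreasing in each $\mu_i$ and homogeneous of degree one in $(\mu_1,\dots,\mu_n)$. We may therefore take all $\mu_i=1$. We drop the index $i$ and set $\nu=1+\rho$ with $\rho>0$, and $N=(1+\rho)y^2+(1+1/\rho)z^2$. The weighted sum of the terms $N$ has infimum $D$ over $\rho$. It thus suffices to show $4H^\circ(\nu)\le N$ and $4H(\nu)\le\kappa N$.

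The first bound holds because $4H^\circ(\nu)=\max\{(1+\rho)y^2,(\rho y+z)^2/\rho\}$. This also covers $t=1$ in $H$. For $t\ge\frac14$, Equation 4 gives $\psi(t,p)\le\max\{\psi(\frac14,p),\psi(1,p)\}$, so only $t\le\frac14$ remains. There $0\le-A\le B\le\frac18$, and maximizing over $p$ as in (5) gives

$$4\big(\psi(t,p)+p(y-p)\big)\le\frac{(1+B)^2}{1-A}y^2+\Big(4-\frac{2(1+B)(2+B)}{1-A}\Big)yz+\Big(\frac{(2+B)^2}{1-A}-4\Big)z^2 .$$

The second coefficient lies in $[-\frac{25}{32},0]$ and the third is below $1$. The first equals $(1+3t-4t^3)/(1+t+4t^2)$, whose derivative has the sign of $1-6t-4t^3$. It is maximal at $t_*=2^{-1/3}-2^{-2/3}$, where its value is $\kappa$. Adding $4\rho\,p(y-p)\le\rho y^2$, we obtain the upper bound

$$(\kappa+\rho)y^2+\tfrac{25}{32}|yz|+z^2 .$$

This is at most $\kappa N$, because $(\kappa-1)\rho y^2+\kappa z^2/\rho\ge2\sqrt{\kappa(\kappa-1)}\,|yz|\ge0.85\,|yz|$.

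Now let $z=0$. For $t=t_*$ and $\nu=1$, the maximizer $p=y(1+2t_*)/(2(1+t_*+4t_*^2))$ satisfies $p(y-p)\ge0$. Hence $H(\nu)\ge\kappa y^2/4$ for all $\nu\ge1$. Also $H^\circ(\nu)\ge y^2/4$. This proves the equalities, and the remaining claims follow from Theorems 1 to 3. □

For example, let $\mathbf z=\mathbf 0$ and $3.45\le\mu\|\mathbf y\|_\ell^2\le4$. Every such game with known costs $c_i=\mu$ has one equilibrium. In some of these games, randomizing the costs while preserving their means produces several.

We finally compare Theorem 1 to the monotonicity condition, Inequality 5 of Großhans et al. (2013). Suppose that the prior has finite support and that the condition is imposed on a set that contains a neighborhood of the passive pair $(\mathbf 0,\mathbf X)$. Take a unit vector $\mathbf h$. Compare the passive pair to the one with $\mathbf w=\varepsilon\mathbf h$ and rows $\mathbf x_i+\frac\varepsilon2(\ell_iy_i+c_iz_i)\mathbf h$. The leading terms of the inequality have order $\varepsilon^2$, and they require

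$$\sum_i\mathbb E\big[(\ell_iy_i+c_iz_i)^2\big]\le4\big(1+\|\mathbf X\mathbf h\|_\ell^2\big).$$

If some $z_i\ne0$, a two-valued cost of large variance violates this for any given $\mathbf X$, $\ell_i$, and $\mu_i$. Monotonicity thus fails in games with arbitrarily small $\Theta$. On the other hand, monotonicity can exploit a particular $\mathbf X$ and $q$, and we do not claim that it implies $\Theta\le1$.

## 7. Conclusion

Earlier work derives uniqueness in Bayesian regression games from monotonicity (Großhans et al., 2013; Guo et al., 2021). For squared losses, we have shown that the explicit condition $\Theta\le1$ guarantees uniqueness for all features and all priors with given means. No weaker condition on the profile does so, apart from the trivial case $\mathbf y=\mathbf 0$. A second exact threshold covers bounded costs. The two optimal constants, $\frac43(1+\sqrt[3]4)$ and $4$, quantify the additional regularization that uncertainty about the adversary demands. Exact thresholds for a fixed feature matrix and for other losses are not addressed here.

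## Appendix

### A. Proof of Lemma 2

For fixed $\mathbf w$, the response in Lemma 1 is bounded in $\mathbf c$. It equals $\mathbf X$ if $\mathbf w=\mathbf 0$, and otherwise $c_ia_i\le1/s$. Against this response, the learner's expected cost is a finite, strictly convex quadratic whose gradient at $\mathbf w$ is $2F(\mathbf w)$. This proves the correspondence.

We have $\nabla g_i=a_i(\mathbf x_i-2c_ig_i\mathbf w)$. The integrand $(g_i-d_i)(\mathbf x_i-c_ig_i\mathbf w)$ in (1) therefore has derivative

$$-c_ig_i(g_i-d_i)\mathbf I+\big(\mathbf x_i-c_i(2g_i-d_i)\mathbf w\big)\nabla g_i^{\mathsf T}.$$

Since $a_ic_i^2s\le c_i$, this is bounded by a constant times $1+c_i$ on bounded sets of $\mathbf w$. Dominated convergence gives (3) and the continuity of $\mathbf J$.

We use the following standard property of the Brouwer degree (Deimling, 1985, Chapter 1). Let $F:\mathbb R^m\to\mathbb R^m$ be continuously differentiable with $\mathbf w^{\mathsf T}F(\mathbf w)>0$ for all large $\|\mathbf w\|$. Then $F$ has degree one on large balls. In particular it has a zero, and if all zeros have nonsingular Jacobians, they are finite in number and the signs of the determinants sum to one. By (2) this applies to our map, and the remaining claims follow. □

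### B. Proof of Lemma 3

Fix an instance and drop its index. Decompose $\mathbf h=\mathbf h_\parallel+\mathbf h_\perp$ along $\mathbf w$ and orthogonally to it. Let $\tau=\mathbf w^{\mathsf T}\mathbf h$, so that $\tau^2/s=\|\mathbf h_\parallel\|^2$, and let $\eta=\mathbf x^{\mathsf T}\mathbf h-2cg\tau$. By (3), it suffices to show that

$$\mathbb E[cg(g-d)]\,\|\mathbf h\|^2-\mathbb E[a(\eta+cd\tau)\eta]\le K\|\mathbf h\|^2. \tag{9}$$

*Step 1: moments under a tilted prior.* Let $\bar a=\mathbb E[a]$, $\alpha=a/\bar a$, and $\bar g=\mathbb E[g]=p-z$. Then $g=\bar g\alpha$. A tilde refers to the probability measure defined by $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\alpha\,\cdot\,]$. Set

$$b=\tilde{\mathbb E}[c],\qquad v=\frac{\mathbb E[\alpha^2]-1}{s}\ge0,\qquad\omega=\frac{\bar a}{s}\,\widetilde{\mathrm{Var}}(\alpha).$$

The moment $\tilde{\mathbb E}[c^2]$ is finite because $ac\le1/s$. From $1/a=1+sc$ we get $1/\bar a=\tilde{\mathbb E}[1/a]=1+sb$, and

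$$\widetilde{\mathrm{Var}}(c)=\frac{\widetilde{\mathrm{Cov}}(1/a,c)}s=\frac{\mu-b}{s\bar a},\qquad\widetilde{\mathrm{Cov}}(c,\alpha)=\frac{\widetilde{\mathrm{Cov}}(1/a,\alpha)}s=-\frac v{\bar a}.$$

Consequently $b\le\mu$, and $\mathbb E[c\alpha^2]=\tilde{\mathbb E}[c\alpha]=b(1+sv)-v(1+sb)=b-v$. The Cauchy–Schwarz inequality, applied to $\widetilde{\mathrm{Cov}}(c,\alpha)$ and to $b=\mathbb E[\sqrt c\cdot\sqrt c\,\alpha]$, gives

$$v^2\le(\mu-b)\,\omega,\qquad b^2\le\mu(b-v). \tag{10}$$

*Step 2: elimination of the features.* First,

$$K^\perp:=\mathbb E[cg(g-d)]=(b-v)\bar g^2-b\bar gd .$$

Next, $scg=\mathbf x^{\mathsf T}\mathbf w-z-g$, so $\eta$ equals a constant plus $2\bar g\tau\alpha/s$. With $\tilde\eta=\tilde{\mathbb E}[\eta]$,

$$\begin{aligned}\mathbb E[a(\eta+cd\tau)\eta]&=\bar a\Big(\tilde\eta(\tilde\eta+bd\tau)+\widetilde{\mathrm{Var}}(\eta)+d\tau\,\widetilde{\mathrm{Cov}}(c,\eta)\Big)\\&\ge\frac{\tau^2}s\Big(-\tfrac14sb^2d^2+4\omega\bar g^2-2v\bar gd\Big).\end{aligned}$$

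The left side of (9) is thus at most $K^\perp\|\mathbf h_\perp\|^2+K^\parallel\|\mathbf h_\parallel\|^2$, where

$$K^\parallel=(b-v-4\omega)\bar g^2+(2v-b)\bar gd+\tfrac14sb^2d^2 .$$

We have $K^\perp\le b\,\psi(1,p)\le\mu\max\{\psi(0,p),\psi(1,p)\}\le K$. It remains to bound $K^\parallel$.

*Step 3: a two-point representation.* As is common in moment problems (Karlin & Studden, 1966), we represent these quantities by a distribution with two atoms. We construct a random variable $T\in[0,1]$ with

$$\mu\mathbb E[T]=b,\qquad\mu\mathbb E[T^2]=b-v,\qquad\mu\mathbb E[T^2(1-T)]\le\omega. \tag{11}$$

If $b=\mu$, then $v=0$ by (10), and we take $T=1$. Otherwise let $t=v/(\mu-b)$. The second inequality in (10) says that $t\le b/\mu<1$. Hence $\pi=(\mu-b)/(\mu(1-t))$ lies in $(0,1]$. Let $T=t$ with probability $\pi$, and $T=1$ otherwise. Then

$$\mu\mathbb E[1-T]=\mu-b,\qquad\mu\mathbb E[T(1-T)]=v,\qquad\mu\mathbb E[T^2(1-T)]=\frac{v^2}{\mu-b}\le\omega,$$

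which is (11).

Since $A(T)=T^2-4T^2(1-T)$, Equation 11 gives $\mu\mathbb E[A(T)]\ge b-v-4\omega$. It also gives $\mu\mathbb E[B(T)]=2v-b$ and $b^2\le\mu^2\mathbb E[T^2]$. Therefore

$$K^\parallel\le\mathbb E\big[\mu\psi(T,p)+\tfrac14s\mu^2T^2d^2\big]\le K. \qquad\square$$

### C. Proof of Lemma 4

Let $u=1-\gamma$ and $u_\pm=1-\gamma_\pm$, so that $0\le u_+<u<u_-$. Maximizing the quadratic gives

$$4G(\gamma)=z^2/u+2zd+ud^2 .$$

Put $\chi=(u_--u)(u-u_+)/u$.

If $u_+>0$, choose a random variable $U\in\{u_+,u_-\}$ with $\mathbb E[1/U]=1/u$. The identity $U=u_++u_--u_+u_-/U$ gives $\mathbb E[U]=u+\chi$. Hence $G(\gamma)+\chi d^2/4=\mathbb E[G(1-U)]$.

If $u_+=0$, finiteness of $G(1)=\sup_pz(y-p)$ forces $z=0$. Then $G(\gamma)+\chi d^2/4=G(\gamma_-)$.

In both cases $G(\gamma)+\chi d^2/4\le\max\{G(\gamma_-),G(\gamma_+)\}$. As $u<u_-$, this implies the claim, strictly if $d\ne0$. If $d=0$ and $y\neq0$, then $G(\gamma)=y^2/(4u)<G(\gamma_+)$. □

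### D. Proof of Lemma 5

Drop the index and set $\epsilon=\mu/\nu\in(0,1]$, $\sigma=\nu s\in(0,1)$, and $M=H(\nu)/\nu$. The choices $t=1$ and $t=\frac14$ in (4) show that $M\ge G(\epsilon)$ and $M\ge G(-\epsilon/8)$. Since $1+\epsilon/8\le9/8$, Lemma 4 yields

$$G(\gamma)+\tfrac1{36}(\epsilon-\gamma)(\epsilon+8\gamma)d^2\le M\qquad\text{for }-\epsilon/8<\gamma<\epsilon, \tag{12}$$

strictly if $y\ne0$. At $\gamma=0$ this reads $y^2/4+\epsilon^2d^2/36\le M$, which proves the first claim. For the second, we need to show that

$$L:=(1-\sigma)\epsilon\,\psi(t,p)+p(y-p)+\tfrac14\sigma(1-\sigma)\epsilon^2t^2d^2\le M .$$

*Case $t\le\frac14$.* We use $\epsilon\psi(t,p)+p(y-p)\le M$ and $p(y-p)\le y^2/4$. Together with (12) at $\gamma=0$, these give

$$L\le(1-\sigma)M+\sigma\big(y^2/4+\epsilon^2d^2/64\big)\le M.$$

*Case $t\ge\frac14$.* Let $\theta=t(2t-1)\in[-\frac18,1]$ and $\gamma=(1-\sigma)\epsilon\theta\in(-\epsilon/8,\epsilon)$. By (4), $\psi(t,p)\le\theta(p-y)(p-z)$. Hence $L\le G(\gamma)+\frac14\sigma(1-\sigma)\epsilon^2t^2d^2$. We have $1-\theta=(1-t)(1+2t)\ge(1-t)^2$ and $1+8\theta=(4t-1)^2$. By the Cauchy–Schwarz inequality,

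$$\begin{aligned}\frac{(\epsilon-\gamma)(\epsilon+8\gamma)}{\epsilon^2}&\ge\big(\sigma+(1-\sigma)(1-t)^2\big)\big((1-\sigma)(4t-1)^2+\sigma\big)\\&\ge\sigma(1-\sigma)\big((4t-1)+(1-t)\big)^2=9\sigma(1-\sigma)t^2 .\end{aligned}$$

Now (12) gives $L\le M$. In both cases, strictness is inherited from (12). □

### E. Proof of Lemma 6

We use only three properties, all of which $\psi_i^\circ$ shares. The function $\psi_i$ is a polynomial of degree at most two in $p$ with coefficients continuous in $t$. The coefficient of $p^2$ is at most $1$. It equals $1$ at $t=1$.

For each $\nu>\mu_{\max}$, choose maximizers $(t_i,p_i)$ in the definitions of the $H_i(\nu)$. They exist, they are locally bounded in $\nu$, and $p_i\to y_i/2$ as $\nu\to\infty$. Let $S(\nu)$ and $V(\nu)$ be the first and second sum in (7) at these maximizers. Then

$$V(\nu)+\nu S(\nu)\ge\Theta,\qquad S(\nu)\le\tfrac14\|\mathbf y\|_\ell^2,$$

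and $S(\nu)>0$ for large $\nu$.

*Case 1: $S(\nu)\le0$ for some $\nu$.* By connectedness, some $\nu^*>\mu_{\max}$ lies in the closures of both $\{S\le0\}$ and $\{S>0\}$. Passing to limits, we obtain two families of maximizers at $\nu^*$, one with $S\le0$ and one with $S\ge0$.

Move from the first family to the second by exchanging one instance at a time. At some exchange, $S$ passes from a nonpositive to a nonnegative value. Split that instance and assign its two maximizers to the two copies, with weights chosen so that $S=0$. If one of these weights would vanish, split the instance into halves and give both the remaining maximizer. All pairs are maximizers at $\nu^*$, so $V=\sum_i\ell_iH_i(\nu^*)\ge\Theta>1$.

*Case 2: $S(\nu)>0$ for all $\nu$.* Since $S$ is bounded, we can fix $\nu$ so close to $\mu_{\max}$ that $V+\mu_{\max}S>1$. Take an instance $j$ with $\mu_j=\mu_{\max}$. For large $R$, split off a copy with $(t,p)=(1,R)$ and weight

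$$\delta=\frac{S}{p_j(y_j-p_j)+R(R-y_j)} .$$

The first sum in (7) becomes zero. As $R\to\infty$, we have $\delta\to0$ and $\delta R^2\to S$. The second sum therefore tends to $V+\mu_{\max}S>1$. □

### F. Proof of Lemma 7

The constraint in (7) describes a sphere in the norm $\|\cdot\|_\ell$ with antipodal points $\mathbf 0$ and $\mathbf y$. It has no isolated points because $n\ge2$. By continuity, we may assume that $\mathbf p\notin\{\mathbf 0,\mathbf y\}$ and that $0<t_i<1$ for all $i$.

*The prior.* For small $s>0$, let the $c_i$ be independent with values $s$ and $(1-t_i)/(t_is)$, and with probabilities such that $\mathbb E[c_i]=\mu_i$. Let $\mathbf w=(\sqrt s,0)^{\mathsf T}$. The larger value gives $a_i=t_i$ and contributes $\mu_i-O(s)$ to the mean. Thus, as $s\to0$ and $\beta\to1$,

$$\mathbb E[c_i\psi_i(a_i,\beta p_i)]\to\mu_i\psi_i(t_i,p_i). \tag{13}$$

For Theorem 3, take instead the deterministic costs $c_i=t_i\mu_i$. Then $a_i\to1$, and the limit in (13) is $\mu_i\psi_i^\circ(t_i,p_i)$. In either case $\mathbb E[c_i]\le\mu_i$ and $\mathbb E[1-a_i]\le s\mu_i$, and the rest of the proof is the same.

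*The features.* Let $\mathbf x_i=(\beta p_i/\sqrt s,\ \xi_i/s)^{\mathsf T}$, with $\beta$ and $\boldsymbol\xi$ still to be chosen. Then $\mathbf x_i^{\mathsf T}\mathbf w=\beta p_i$, so $g_i$, $P_i$, and $\lambda$ do not depend on $\boldsymbol\xi$. They are uniformly bounded for bounded $\beta$.

By (2), $\mathbf w^{\mathsf T}F(\mathbf w)$ is continuous in $\beta$ and independent of $\boldsymbol\xi$. As $s\to0$, it tends to

$$\langle\beta\mathbf p,\beta\mathbf p-\mathbf y\rangle_\ell=\beta(\beta-1)\|\mathbf p\|_\ell^2,$$

which changes sign at $\beta=1$. By the intermediate value theorem, along a sequence $s\to0$ we can choose $\beta\to1$ such that $\mathbf w^{\mathsf T}F(\mathbf w)=0$. The first coordinate of $F(\mathbf w)$ then vanishes.

Let $e_i=\mathbb E[P_i]-y_i$, so that $\mathbf e\to\mathbf p-\mathbf y\ne\mathbf 0$. By (1), $\lambda s+\beta\langle\mathbf e,\mathbf p\rangle_\ell=0$. Set

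$$\boldsymbol\xi=\beta\mathbf p+\lambda s\,\mathbf e/\|\mathbf e\|_\ell^2 .$$

Then $\langle\mathbf e,\boldsymbol\xi\rangle_\ell=0$, so the second coordinate of $F(\mathbf w)$ vanishes too.

*The determinant.* Let $\mathbf U$ have the columns $(1,-\sqrt s)^{\mathsf T}$ and $(0,s)^{\mathsf T}$. Then

$$\mathbf U^{\mathsf T}\mathbf x_i=\Big(\frac{\beta p_i-\xi_i}{\sqrt s},\ \xi_i\Big)^{\mathsf T}\to(0,p_i)^{\mathsf T},\qquad\mathbf U^{\mathsf T}\mathbf w=(\sqrt s,0)^{\mathsf T},\qquad\mathbf U^{\mathsf T}\mathbf U\to\operatorname{diag}(1,0).$$

Expand $\mathbf U^{\mathsf T}\mathbf J\mathbf U$ by (3). The terms with two factors $\mathbf x_i$ sum to $\operatorname{diag}(0,\|\mathbf p\|_\ell^2)+o(1)$. The terms with one factor $\mathbf x_i$ and one factor $\mathbf w$ are $O(\sqrt s)$, because $\mathbb E[c_i]\le\mu_i$. Up to $o(1)$, the remaining terms affect only the upper left entry. Since $sa_ic_i=1-a_i$, they contribute

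$$\lambda+\sum_i\ell_i\mathbb E\big[2c_i(1-a_i)g_i(2g_i-d_i)\big]=1-\sum_i\ell_i\mathbb E\big[c_i\psi_i(a_i,\beta p_i)\big].$$

By (13) and (7), this tends to a negative number. Hence $\det\mathbf J=s^{-2}\det(\mathbf U^{\mathsf T}\mathbf J\mathbf U)<0$ for all sufficiently small $s$ in the sequence. □
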